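# Almost Global Attitude Synchronization by Weight Design in Rooted Networks Switching with a Known Average Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the relative-attitude control laws of Pereira, Boskos and Dimarogonas for agents on the sphere $\mathbb S^n$ or the rotation group $\mathbb{SO}(3)$. Under switching topology, these laws are known to synchronize agents that start in a common open ball of radius $\pi/2$. We remove this restriction by choosing the weights, which depend on the number of agents, their labels and the average dwell time, but not on the graphs or the switching instants. For digraphs that are rooted at all times, bounded time-periodic weights give exponential synchronization from almost every initial state. Smooth time-invariant weights do the same if every edge on a directed cycle is bidirectional. For arbitrary rooted digraphs and a known chatter bound, constant weights make the volume of the exceptional set as small as desired. No common frame, auxiliary variable or randomization is used.

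## I. Introduction

Attitude synchronization asks a group of rigid bodies, such as satellites, to agree on an orientation. The problem is called *complete* when the agents must agree on a rotation matrix, and *incomplete* when they must agree on one direction. Often each agent measures only relative attitudes, and its set of neighbors changes with time.

Pereira, Boskos and Dimarogonas [1] treat both problems in one framework. Their main theorem gives synchronization when the graph is always connected, the switching has an average dwell time, and the agents start in a common open ball of radius $\pi/2$. Local results under joint connectivity are found in [2]–[4]. The condition on the initial state is restrictive: for $N$ agents on $\mathbb S^2$, it covers a fraction $(N^2-N+2)/2^N$ of the state space [5].

For fixed connected undirected graphs, almost global synchronization is proved in [6] on $\mathbb S^n$, $n\ge2$. With reshaped couplings, it is proved in [7] on the circle and in [8] on $\mathbb{SO}(3)$. For digraphs it can fail, as shown in [7] on the circle and recently in [9] for the discrete-time law on $\mathbb S^2$. Global or almost global results for directed, time-varying graphs have been obtained by communicating auxiliary variables [10], [11] or, on the circle, by selecting neighbors at random [12]. These methods tolerate graphs that are only jointly connected, but they are not deterministic static feedback of relative attitudes.

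In this paper, we keep the form of the control laws of [1] and design their weights. Given the number of agents and the average dwell time, we prove the following on $\mathbb S^n$, $n\ge1$, and on $\mathbb{SO}(3)$.

1. Smooth time-invariant weights give almost global exponential synchronization when the graphs are rooted and every edge on a directed cycle is bidirectional (Theorem 7). This class contains all connected undirected graphs and all rooted acyclic digraphs. The graph needs to be in the class only for a known positive fraction of the time.
2. Multiplying such weights by periodic on–off signals extends the result to all rooted digraphs (Theorem 8). Thus, under the network hypotheses of [1], the ball is replaced by an open set of full measure.
3. For rooted digraphs and a known chatter bound, constant weights give synchronization outside a set of arbitrarily small volume (Theorem 10).

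To our knowledge, the first two are the first almost global results for deterministic static relative-attitude feedback on general switching networks of these classes. Unlike the theorem of [1], they hold for particular weights. Some choice of weights is unavoidable, as Section VI shows.

The proof of the first two results shows that a solution which does not synchronize spends a definite fraction of its time with two neighbors almost at distance $\pi$. The weights make the flow expand volume there faster than it can contract volume elsewhere, whatever the switching does. Proving almost global convergence through volume growth is an idea of Rantzer [13], developed for switched systems in [14]. Shaping the coupling is an idea from [7], [8], and ignoring available neighbors is an idea from [12]. The third result uses a hierarchy of time scales in the manner of Freidlin and Wentzell [15].

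Section II fixes notation, and Section III gives a volume criterion for switched systems. Section IV describes the control laws and the weights, and Section V proves the main theorems. Section VI gives examples.

## II. Notation

Throughout, $M$ is $\mathbb S^n\subset\mathbb R^{n+1}$ or $\mathbb{SO}(3)\subset\mathbb R^{3\times3}$, and $d=\dim M$. Vectors carry the Euclidean inner product, and square matrices carry $\langle X,Y\rangle=\frac12\operatorname{tr}(X^TY)$. The geodesic distance $\theta(x,y)\in[0,\pi]$ is then the angle between two unit vectors, or the rotation angle of $x^Ty$. In both cases,
$$|x-y|=2\sin(\theta(x,y)/2).$$

The agents are indexed by $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. For $x\in M^N$ and $B\subseteq\mathcal N$, we write $\theta_{ij}=\theta(x_i,x_j)$ and $\operatorname{diam}_Bx=\max_{i,j\in B}|x_i-x_j|$. On a compact Riemannian manifold, $\operatorname{vol}$ is the volume normalized to total mass one.

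## III. Preliminaries

Let $\{X_p\}_{p\in\mathcal P}$ be a finite family of smooth vector fields on a compact Riemannian manifold without boundary. Consider
$$\dot x=\kappa X_{\sigma(t)}(x),\qquad\kappa>0,\tag{1}$$
where $\sigma:[0,\infty)\to\mathcal P$ is piecewise constant and right-continuous.

The signal has *average dwell time* $\tau>0$ and *chatter bound* $N_0$ if every open interval of length $t$ contains at most $N_0+t/\tau$ switches. A property holds *a fraction $\varrho$ of the time* if the total time $u(t)$ for which it holds in $[0,t]$ satisfies $\liminf_{t\to\infty}u(t)/t\ge\varrho$.

An *$h$-window* is a half-open interval of length $h$ on which $\sigma$ is constant. Suppose that $\sigma\in\mathcal P_0\subseteq\mathcal P$ for a total time $u(t)$ in $[0,t]$. Cutting an interval of constancy into $h$-windows leaves a remainder shorter than $h$. Hence $[0,t]$ contains disjoint $h$-windows with modes in $\mathcal P_0$ whose total length is at least
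$$u(t)-h\,(N_0+1+t/\tau).\tag{2}$$

The following criterion is in the spirit of [13], [14].

**Theorem 1.** *Let $\mathcal H$ be an open set, $\mathcal P_0\subseteq\mathcal P$, $\Lambda,T>0$ and $\varrho\in(0,1]$. Assume that:*

1. *$\operatorname{div}X_p\ge-\Lambda$ everywhere, for all $p\in\mathcal P$;*
2. *for $p\in\mathcal P_0$, every solution of $\dot x=X_p(x)$ that avoids $\mathcal H$ on $[0,T]$ satisfies*
$$\int_0^T\big(\operatorname{div}X_p(x(t))+\Lambda\big)\,dt\ge\frac{4\Lambda T}{\varrho}.$$

*Let $\sigma$ have average dwell time $\tau$ and lie in $\mathcal P_0$ a fraction $\varrho$ of the time, and let $\kappa\ge4T/(\varrho\tau)$. Then the set $Z_t$ of initial states whose solutions of (1) avoid $\mathcal H$ on $[0,t]$ is closed, and $\operatorname{vol}Z_t\le e^{-\kappa\Lambda t}$ for all large $t$.*

Appendix A contains the proof.

## IV. Synchronization

Let $\mathcal P$ be the set of digraphs on $\mathcal N$ without loops, so that $\sigma(t)$ is the network graph at time $t$. An edge $(i,j)$ means that agent $i$ measures agent $j$, and we then write $j\in\mathcal N_i(t)$.

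**Definition 1.** A *root* of a digraph is a vertex that every vertex can reach by a directed path. A digraph is *rooted* if it has a root. It is *reciprocal* if $(j,i)$ is an edge whenever $(i,j)$ is an edge on a directed cycle.

Strongly connected digraphs are rooted. Undirected graphs and acyclic digraphs are reciprocal.

**Assumption 2.** The signal $\sigma$ has average dwell time $\tau$, with some finite chatter bound.

Both synchronization problems lead to the system
$$\dot x_i=\sum_{j\in\mathcal N_i(t)}w_{ij}(\theta_{ij})\,F(x_i,x_j),\qquad x_i\in M,\tag{3}$$
where $F(x,y)$ is the orthogonal projection of $y-x$ onto $T_xM$. Since $\frac12|x-y|^2=1-\cos\theta$, we have
$$F(x,y)=-\nabla_x(1-\cos\theta),\qquad|F(x,y)|=\sin\theta,\qquad|F(x,y)-(y-x)|=\tfrac12|x-y|^2.\tag{4}$$
The last identity follows from the second by Pythagoras' theorem.

**Definition 2.** A state is *synchronized* if $x_1=\dots=x_N$. A solution *synchronizes exponentially* if there are $x^\star\in M$ and $C,\gamma>0$, which may depend on the solution, such that $|x_i(t)-x^\star|\le Ce^{-\gamma t}$ for all $i$ and $t$.

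From now on, $\mathcal H\subset M^N$ is the open set of states whose components lie in a common open geodesic ball of radius $\pi/2$. This is the set of initial states covered by [1]. Centering the ball at $x_1$ shows that
$$\operatorname{diam}_{\mathcal N}x<\sqrt2\quad\Longrightarrow\quad x\in\mathcal H.\tag{5}$$

**Proposition 3.** *Let the functions $w_{ij}(\theta(x,y))$ be smooth and positive. Let Assumption 2 hold, and let the graph be rooted a positive fraction of the time. Then every solution of (3) that meets $\mathcal H$ synchronizes exponentially.*

This is a version of the known local results [1]–[3], and it is proved in Appendix B for completeness. Our concern is the following problem.

**Problem 1.** Given $M$, $N$ and $\tau$, choose the weights so that, for each admissible signal, almost every solution of (3) meets $\mathcal H$.

### A. Complete synchronization in $\mathbb{SO}(3)$

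Here $x_i=R_i$ and $\dot R_i=R_i\,\mathcal S(\omega_i)$, where $\mathcal S(a)b=a\times b$. The control law of [1] is
$$\omega_i=\sum_{j\in\mathcal N_i(t)}w_{ij}(\theta_{ij})\,\mathcal S^{-1}\Big(\frac{R_i^TR_j-R_j^TR_i}{2}\Big).$$
It gives (3), with $F(x,y)=\frac12(y-xy^Tx)$.

### B. Incomplete synchronization in $\mathbb S^2$

Here $x_i=R_i\bar n_i$ for a body-fixed unit vector $\bar n_i$. The control law of [1] is
$$\omega_i=\sum_{j\in\mathcal N_i(t)}w_{ij}(\theta_{ij})\,\bar n_i\times R_i^Tx_j.$$
It gives (3), with $F(x,y)=y-\langle x,y\rangle x$. This formula for $F$ holds on every $\mathbb S^n$.

### C. Choice of the weights

Number the unordered pairs of agents by distinct integers $m_{ij}=m_{ji}\in\{0,\dots,\binom N2-1\}$. Number the ordered pairs by distinct integers $\ell_{ij}\in\{0,\dots,L-1\}$, where $L=N(N-1)$. For $\epsilon\in(0,1]$, set
$$a_{ij}=(4N+1)^{m_{ij}},\qquad A=\sum_{i\ne j}a_{ij},\qquad g_\epsilon(\theta)=\Big(\cos^2\frac\theta2+\epsilon^2\sin^2\frac\theta2\Big)^{-1/2}.$$
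The function $g_\epsilon(\theta(x,y))=\big(1-(1-\epsilon^2)|x-y|^2/4\big)^{-1/2}$ is smooth and positive on $M^2$.

Let $\chi$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and to $0$ on $[\frac12,1)$. We use three families of weights:
$$w_{ij}(\theta)=\kappa\,a_{ij}\,g_\epsilon(\theta),\tag{6}$$
$$w_{ij}(t,\theta)=\kappa\,a_{ij}\,g_\epsilon(\theta)\,\chi\big(2^{\ell_{ij}}t/P+\varphi_{ij}\big),\tag{7}$$
$$w_{ij}=K^{\,2^L+2^{\ell_{ij}}}.\tag{8}$$
The parameters $\kappa,\epsilon,P,K$ are chosen below. The weights (6) and (8) belong to the class allowed in [1]. The phases $\varphi_{ij}$ in (7) are arbitrary, so the agents need a common unit of time but no common time origin.

## V. Analysis

### A. Time-invariant weights on reciprocal graphs

Write $F_\epsilon(x,y)=g_\epsilon(\theta(x,y))F(x,y)$. For a digraph $G$ with edge set $\mathcal E$, let $X_G$ be the vector field on $M^N$ with components
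$$X_{G,i}(x)=\sum_{j:(i,j)\in\mathcal E}a_{ij}F_\epsilon(x_i,x_j).$$
With the weights (6), system (3) has the form (1). We verify the conditions of Theorem 1.

Call an angle $\theta\in[0,\pi]$ *critical* if $\cos\frac\theta2\le\epsilon\sin\frac\theta2$. Call an edge $(i,j)$ critical if $\theta_{ij}$ is critical.

**Proposition 4.** *For all $\epsilon\in(0,1]$ and $x,y\in M$:*

- *(a) $|F_\epsilon(x,y)|\le2$ and $\operatorname{div}_xF_\epsilon(x,y)\ge-d$;*
- *(b) if $\theta(x,y)$ is not critical, then $|F_\epsilon(x,y)|\ge|x-y|/\sqrt2$;*
- *(c) if $\theta(x,y)$ is critical, then $\operatorname{div}_xF_\epsilon(x,y)\ge-d+\frac1{4\epsilon}$.*

*Proof.* Put $s=\sin\frac\theta2$, $c=\cos\frac\theta2$ and $D=c^2+\epsilon^2s^2$. Then
$$|F_\epsilon|=f(\theta):=\frac{2sc}{\sqrt D}\le2s\le2.$$
If $\theta$ is not critical, then $D<2c^2$, so $f\ge\sqrt2\,s$. This proves (b).

For $0<\theta<\pi$, we have $F_\epsilon=-f(\theta)\nabla_x\theta$, and therefore $\operatorname{div}_xF_\epsilon=-f'-f\,\Delta_x\theta$. Differentiation gives
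$$f'=\frac{c^4-\epsilon^2s^4}{D^{3/2}}\le1-\frac{\epsilon^2s^4}{D^{3/2}}.$$

On $\mathbb S^n$, $\Delta_x\theta=(n-1)\cot\theta$, so $f\Delta_x\theta=(n-1)(c^2-s^2)/\sqrt D$. The group $\mathbb{SO}(3)$ is locally isometric to a $3$-sphere of radius $2$, so there $\Delta_x\theta=\cot\frac\theta2$ and $f\Delta_x\theta=2c^2/\sqrt D$. In both cases $f\Delta_x\theta\le d-1$. Hence
$$\operatorname{div}_xF_\epsilon\ge-d+\frac{\epsilon^2s^4}{D^{3/2}}.$$
This extends to $\theta\in\{0,\pi\}$ by continuity, and it completes (a).

If $\theta$ is critical, then $D\le2\epsilon^2s^2$ and $s\ge1/\sqrt2$. The last term is then at least $s/(2\sqrt2\,\epsilon)\ge1/(4\epsilon)$, which proves (c). ∎

Thus decreasing $\epsilon$ increases the expansion at critical angles, while the bounds on speed and on contraction stay fixed. We next show that the network cannot move slowly outside $\mathcal H$ unless an edge is critical.

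Order the strongly connected components $S_1,\dots,S_k$ of $G$ so that every edge starting in $S_l$ ends in some $S_{l'}$ with $l'\le l$. If $G$ is reciprocal, all edges inside a component are bidirectional.

**Proposition 5.** *Let $G$ be rooted and reciprocal. If $x\notin\mathcal H$ and no edge of $G$ is critical at $x$, then*
$$\sum_{i\in\mathcal N}|X_{G,i}(x)|\ge\frac1{2N}.$$

*Proof.* Call an edge *short* if $|x_i-x_j|<\sqrt2/N$. By (5), the undirected graph on $\mathcal N$ formed by the short edges is disconnected. Fix a root $r$ of $G$, and let $C$ be a component of that undirected graph with $r\notin C$. Let $l$ be the least index for which $Y=C\cap S_l$ is nonempty.

Some edge leaves $Y$, because its vertices can reach $r$. No such edge is short. Indeed, a short edge starting in $Y$ ends in $C\cap S_{l'}$ for some $l'\le l$, and hence in $Y$.

For $y\in M$ and $v\in T_yM$, define
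$$J_yv=vy^T-yv^T\ \text{ on }\mathbb S^n,\qquad J_yv=vy^T\ \text{ on }\mathbb{SO}(3).$$
Then $|J_yv|=|v|$. Moreover, $J_yF(y,z)$ equals $zy^T-yz^T$ on $\mathbb S^n$, and half of this on $\mathbb{SO}(3)$. It therefore changes sign when $y$ and $z$ are exchanged.

The edges inside $Y$ are bidirectional and have symmetric weights. Their contributions cancel in the sum
$$\sum_{i\in Y}J_{x_i}X_{G,i}(x)=\sum_{\substack{(i,j)\in\mathcal E\\ i\in Y,\ j\notin Y}}a_{ij}\,J_{x_i}F_\epsilon(x_i,x_j).$$
The coefficients on the right are distinct powers of $4N+1$. Let $a\ge1$ be the largest. Its edge is neither short nor critical, so its term has norm at least $a/N$ by Proposition 4(b). The other coefficients sum to at most $a/(4N)$, so their terms have total norm at most $a/(2N)$. The right-hand side thus has norm at least $1/(2N)$. ∎

**Proposition 6.** *There is $T_N>0$, depending only on $N$, with the following property. Let $\epsilon\in(0,1]$, and let $G$ be rooted and reciprocal. Every solution of $\dot x=X_G(x)$ that avoids $\mathcal H$ on $[0,T_N]$ has a critical edge for a total time of at least $T_N/2$ in that interval.*

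*Proof.* Let $U(x,y)=\int_0^{\theta(x,y)}f$, with $f$ as above. It is a smooth function of $\cos\theta$, with $0\le U\le4$ and $\nabla_xU=-F_\epsilon$. Define
$$V_l=\frac12\sum_{\substack{(i,j)\in\mathcal E\\ i,j\in S_l}}a_{ij}U(x_i,x_j)+\sum_{\substack{(i,j)\in\mathcal E\\ i\in S_l,\ j\notin S_l}}a_{ij}U(x_i,x_j).$$
Then $0\le V_l\le4A$, and $\nabla_{x_i}V_l=-X_{G,i}$ for $i\in S_l$. All other variables of $V_l$ belong to earlier components. Hence, along any solution,
$$\dot V_l\le-\sum_{i\in S_l}|\dot x_i|^2+2A\sum_{l'<l}\sum_{j\in S_{l'}}|\dot x_j|.$$

Put $v_l=\frac1T\int_0^T\sum_{i\in S_l}|\dot x_i|\,dt$. Integration and the Cauchy–Schwarz inequality give
$$v_l^2\le NA\Big(\frac4T+2\sum_{l'<l}v_{l'}\Big).\tag{9}$$
There are at most $N$ components. By induction on $l$, the sum $\sum_lv_l$ is bounded by a function of $N$ and $T$ that tends to zero as $T\to\infty$. Choose $T=T_N$ so that this bound is at most $1/(4N)$.

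Suppose the solution avoids $\mathcal H$ on $[0,T_N]$ and has no critical edge for a total time $u$. Proposition 5 gives $u/(2N)\le T_N/(4N)$, so $u\le T_N/2$. ∎

The time $T_N$ does not depend on $\epsilon$, which can therefore be chosen last.

**Theorem 7.** *Let $\tau>0$ and $\varrho\in(0,1]$. Use the weights (6) with*
$$0<\epsilon\le\frac{\varrho}{32\,dA},\qquad\kappa\ge\frac{4T_N}{\varrho\tau}.\tag{10}$$
*Let $\sigma$ satisfy Assumption 2, and let the graph be rooted and reciprocal a fraction $\varrho$ of the time. At other times it may be any digraph. Then:*

- *(i) the solution of (3) synchronizes exponentially for every initial state in an open set of full measure that contains $\mathcal H$;*
- *(ii) for all large $t$, the initial states whose solutions have not met $\mathcal H$ by time $t$ have volume at most $e^{-\kappa dAt}$.*

*Proof.* We have
$$\operatorname{div}X_G=\sum_{(i,j)\in\mathcal E}a_{ij}\operatorname{div}_{x_i}F_\epsilon(x_i,x_j).$$
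Set $\Lambda=dA$. By Proposition 4, $\operatorname{div}X_G+\Lambda$ is nonnegative for every digraph $G$. Since $a_{ij}\ge1$, it is at least $1/(4\epsilon)$ when some edge is critical.

Let $\mathcal P_0$ be the set of rooted reciprocal digraphs, and take $T=T_N$. By Proposition 6, the integral in condition 2 of Theorem 1 is at least $T_N/(8\epsilon)$. By (10), this is at least $4\Lambda T_N/\varrho$. Theorem 1 gives (ii).

The set $\bigcap_tZ_t$ is closed, null and disjoint from $\mathcal H$. Every solution starting outside it meets $\mathcal H$, so Proposition 3 gives (i). ∎

### B. Periodic weights on arbitrary rooted digraphs

A rooted digraph has a spanning tree directed toward a root, and this tree is reciprocal. The agents do not know the tree, but the on–off signals in (7) isolate it often enough.

**Theorem 8.** *Let $\tau>0$ and $\varrho\in(0,1]$. Use the weights (7) with $P=\varrho\tau/2$ and arbitrary phases. Choose $\epsilon$ and $\kappa$ as in (10), with $(\varrho,\tau)$ replaced by*
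$$\varrho'=2^{-L-1}\varrho,\qquad\tau'=2^{-L-1}P.$$
*Let $\sigma$ satisfy Assumption 2, and let the graph be rooted a fraction $\varrho$ of the time. Then conclusions (i) and (ii) of Theorem 7 hold. In particular, they hold with $\varrho=1$ if the graph is strongly connected at all times.*

*Proof.* Write $\chi_{ij}(t)=\chi(2^{\ell_{ij}}t/P+\varphi_{ij})$. Let $\sigma'(t)$ consist of the edges $(i,j)$ of $\sigma(t)$ with $\chi_{ij}(t)=1$. The closed loop is (3) with the weights (6) and the signal $\sigma'$. It suffices to check the hypotheses of Theorem 7 for $\sigma'$.

In an open interval of length $t$, the number of switches of $\sigma'$ is at most
$$N_0+\frac t\tau+\sum_{\ell=0}^{L-1}\Big(1+\frac{2^{\ell+1}t}{P}\Big)\le N_0+L+\frac t{\tau'}.$$
So $\sigma'$ has average dwell time $\tau'$.

In any interval of length $P$, each of the $2^L$ on–off patterns occurs for a total time of exactly $2^{-L}P$. To see this, write the indicator of a pattern as a product of $L$ factors, each equal to $\chi_{ij}$ or $1-\chi_{ij}$. A translation by half the period of the slowest factor replaces that factor by its complement and fixes the others. The mean of the product is therefore half the mean of the product of the other factors. Repeating this step gives the mean $2^{-L}$.

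By (2), there are disjoint $P$-windows of $\sigma$ in $[0,t]$, with rooted graphs, of total length at least $\varrho t/2-o(t)$. In each window, choose a spanning tree directed toward a root. The pattern that switches on exactly its edges lasts for a total time $2^{-L}P$, and during that time $\sigma'$ equals the tree. Hence $\sigma'$ is rooted and reciprocal a fraction $\varrho'$ of the time. ∎

### C. Constant weights on arbitrary rooted digraphs

We now use the weights (8) and let $K\to\infty$. In this limit, groups of agents merge one at a time. A switch may interrupt a merger, and the next proposition describes the resulting state. Let
$$\Omega=\{x\in M^N:\theta_{ij}<\pi\text{ for all }i,j\}.$$

**Proposition 9.** *Fix a rooted digraph $G$, and let $K_k\to\infty$ and $t_k\ge0$. After passing to a subsequence, there is a real analytic map $\Psi:M^N\to M^N$ such that:*

- *(a) $\Psi$ fixes every synchronized state;*
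- *(b) if $x^k$ solves (3) with the graph $G$ and the weights (8) for $K=K_k$, and $x^k(0)\to\xi\in\Omega$, then $x^k(t_k)\to\Psi(\xi)$;*
- *(c) if $\liminf t_k>0$, then every value of $\Psi$ is synchronized.*

*The subsequence does not depend on $\xi$ or on the solutions.*

Appendix C contains the proof.

**Theorem 10.** *Let $\tau>0$, $N_0\in\mathbb N$ and $\delta\in(0,1)$. There is $K_0$ such that the following holds for the weights (8) with any $K\ge K_0$. Let $\sigma$ have average dwell time $\tau$ and chatter bound $N_0$, and let the graph be rooted at all times. Then:*

- *(i) the solution of (3) synchronizes exponentially for every initial state in an open set that contains $\mathcal H$ and has volume at least $1-\delta$;*
- *(ii) if $\sigma$ does not switch in $(0,\tau)$, this set contains every state with $\max_{i,j}\theta_{ij}\le\pi-\delta$.*

*Proof.* Take the open set of initial states whose solutions meet $\mathcal H$. These solutions synchronize exponentially by Proposition 3.

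Suppose that (i) fails for arbitrarily large $K$. Then there are $K_k\to\infty$ and admissible signals $\sigma_k$ for which the complement $Z^k$ of this set has volume greater than $\delta$.

Each $\sigma_k$ has at most $N_0+2$ intervals of constancy in $[0,\tau)$. Pass to a subsequence along which their number $m$ and their graphs are fixed, and their lengths converge. At least one limiting length is positive. Apply Proposition 9 to each interval in turn, obtaining maps $\Psi^{(1)},\dots,\Psi^{(m)}$ along a common subsequence.

Put $\Theta^r=\Psi^{(r)}\circ\dots\circ\Psi^{(1)}$, with $\Theta^0$ the identity. The function
$$\xi\longmapsto\prod_{r=0}^{m-1}\prod_{i<j}\Big(4-|\Theta^r_i(\xi)-\Theta^r_j(\xi)|^2\Big)$$
is real analytic on the connected manifold $M^N$. By Proposition 9(a), it is nonzero at synchronized states. Its zero set is therefore null.

For $\xi$ outside this zero set, $\Theta^r(\xi)\in\Omega$ for all $r<m$. Applying Proposition 9(b) $m$ times shows that the solutions starting at $\xi$ satisfy $x^k(\tau)\to\Theta^m(\xi)$. This limit is synchronized, by parts (c) and (a). Thus $\xi\notin Z^k$ for all large $k$. Dominated convergence gives $\operatorname{vol}Z^k\to0$, a contradiction.

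Suppose that (ii) fails for arbitrarily large $K$. By compactness, there are $K_k\to\infty$, one rooted graph active on $[0,\tau)$, and solutions that never meet $\mathcal H$ whose initial states converge to a point of $\Omega$. Proposition 9 with $t_k=\tau$ shows that, along a subsequence, $x^k(\tau)$ converges to a synchronized state. This is again a contradiction. ∎

## VI. Examples

**The weights must be chosen.** We recall a known obstruction; see [7], [16]. Take $M=\mathbb{SO}(3)$, a fixed undirected ring with $N\ge10$, and $w_{ij}\equiv1$. Then $V=\sum_i(1-\cos\theta_{i,i+1})$ is nonincreasing.

Place agent $i$ at the rotation by $2\pi i/N$ about a fixed axis. Near this state $V<2$, because at the state itself $V\le2\pi^2/N<2$. So no edge of a nearby solution ever reaches length $\pi$. The geodesic polygon through the agents therefore varies continuously and remains noncontractible, and the agents never synchronize. The theorem of [1] thus cannot be made almost global for all the weights it allows.

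**The exceptional set is nonempty.** Let one agent be at distance $\pi$ from the common position of all the others. Every term of (3) then vanishes, whatever the weights and the graph.

**Explicit constants.** For connected undirected graphs there is only one component in (9), so one may use $64N^3A$ in place of $T_N$. Hence
$$\epsilon=\frac1{32\,dA},\qquad\kappa=\frac{256\,N^3A}{\tau}$$
give almost global synchronization for every signal with average dwell time $\tau$ that switches among such graphs.

## VII. Conclusions

For suitable weights, the control laws of [1] do not need the agents to start in a ball of radius $\pi/2$. Under a known average dwell time, synchronization is almost global with periodic weights on rooted digraphs, and with time-invariant weights on rooted reciprocal digraphs. Constant weights leave an arbitrarily small exceptional set on rooted digraphs when the chatter bound is also known.

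The exceptional set depends on the switching signal. The weights grow very quickly with $N$, and $K_0$ in Theorem 10 is not explicit. We have not determined whether time-invariant weights can give a null exceptional set on all rooted digraphs, and we have not treated graphs that are only jointly connected.

## Appendix A: Proof of Theorem 1

The flow $\Phi_t$ of (1) is a diffeomorphism, and $Z_t=\bigcap_{s\le t}\Phi_s^{-1}(\mathcal H^c)$ is closed.

Put $h=T/\kappa\le\varrho\tau/4$. By (2), for all large $t$ the interval $[0,t]$ contains at least $\varrho t/(2h)$ disjoint $h$-windows with modes in $\mathcal P_0$.

Let $x(0)\in Z_t$. After rescaling time, condition 2 shows that each window contributes at least $4\Lambda T/\varrho$ to
$$\int_0^t\kappa\big(\operatorname{div}X_{\sigma(s)}(x(s))+\Lambda\big)\,ds.$$
The integrand is nonnegative by condition 1, so the integral is at least $2\kappa\Lambda t$. By Liouville's formula, the Jacobian of $\Phi_t$ at $x(0)$ is at least $e^{\kappa\Lambda t}$. Hence
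$$1\ge\operatorname{vol}\Phi_t(Z_t)\ge e^{\kappa\Lambda t}\operatorname{vol}Z_t.\qquad∎$$

## Appendix B: Proof of Proposition 3

We use the gnomonic projection, as in [2], [3]. Shift time so that $x(0)\in\mathcal H$.

On $\mathbb S^n$, let $e$ be the center of the ball and put $\nu_i=x_i$ and $\tilde w_{ij}=w_{ij}$. On $\mathbb{SO}(3)$, lift the center to a unit quaternion $e$, lift the agents to unit quaternions $\nu_i$ at angle less than $\pi/4$ from $e$, and put $\tilde w_{ij}=w_{ij}\langle\nu_i,\nu_j\rangle$. While the agents remain in the ball, $\tilde w_{ij}>0$ and, as in [1],
$$\dot\nu_i=\sum_{j\in\mathcal N_i(t)}\tilde w_{ij}\big(\nu_j-\langle\nu_i,\nu_j\rangle\nu_i\big).$$
The points $z_i=\nu_i/\langle e,\nu_i\rangle$ then satisfy
$$\dot z_i=\sum_{j\in\mathcal N_i(t)}b_{ij}(t)(z_j-z_i),\qquad b_{ij}=\tilde w_{ij}\frac{\langle e,\nu_j\rangle}{\langle e,\nu_i\rangle}>0.\tag{11}$$
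Their convex hull is nonincreasing, and the image of the ball is convex. So the agents stay in a compact subset of the ball, and $0<\underline b\le b_{ij}(t)\le\bar b$ for some constants $\underline b,\bar b$.

Consider an $h$-window with a rooted graph whose adjacency matrix is $\Gamma$. The transition matrix of (11) over this window is stochastic and entrywise at least $e^{-N\bar bh}\exp(\underline b\,h\,\Gamma)$. The column of a root is thus bounded below by some $\beta\in(0,1)$, uniformly over rooted graphs. The window multiplies the diameter of $\{z_i\}$ by at most $1-\beta$.

For small $h$, (2) shows that the number of disjoint such windows in $[0,t]$ grows linearly in $t$. The diameter therefore decays exponentially, and by (11) so do the velocities. All agents converge exponentially to one point. ∎

## Appendix C: Proof of Proposition 9

Fix the rooted digraph $G$ and the weights (8). Superscript $k$ denotes solutions for a sequence $K_k\to\infty$. We suppress the dependence of the other quantities on $k$.

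A *block* is a nonempty set $B\subseteq\mathcal N$ whose induced subgraph is rooted. Let $\mathcal E_B$ be its set of internal edges, and let $\partial B$ be the set of edges leaving it. Define a probability vector on $B$ by
$$p_i\ \propto\ \sum_{\mathcal T}\ \prod_{(a,b)\in\mathcal T}w_{ab},$$
where $\mathcal T\subseteq\mathcal E_B$ runs over the spanning trees of $B$ directed toward $i$. Thus $p_i>0$ exactly when $i$ is a root of the induced subgraph.

The Markov chain tree formula [15, Ch. 6] states that
$$\sum_{j:(i,j)\in\mathcal E_B}p_iw_{ij}=\sum_{j:(j,i)\in\mathcal E_B}p_jw_{ji}\qquad(i\in B).$$
Indeed, up to normalization, both sides sum the weights of the spanning subgraphs that have all out-degrees one and a single cycle, passing through $i$. Consequently, for any scalars or vectors $\zeta_i$,
$$\sum_{(i,j)\in\mathcal E_B}p_iw_{ij}(\zeta_j-\zeta_i)=0.\tag{12}$$

The *rate* of $B$ is
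$$q_B=\sum_{(i,j)\in\partial B}p_iw_{ij}.$$
Whether it vanishes does not depend on $K$.

**Proposition 11.** *As $K\to\infty$:*

- *(a) if $q_B\ne0$, then $q_B\to\infty$, and one edge $(i,j)\in\partial B$, called dominant, satisfies $p_iw_{ij}/q_B\to1$;*
- *(b) if $B$ and $B'$ are disjoint blocks with nonzero rates, then $q_B/q_{B'}$ tends to $0$ or $\infty$;*
- *(c) two disjoint blocks cannot both have rate zero.*

*Proof.* For an edge set $\mathcal F$, put $\lambda(\mathcal F)=\sum_{(i,j)\in\mathcal F}2^{\ell_{ij}}$. The map $\lambda$ is injective, and its values are less than $2^L$.

Let $\mathcal T_i$ maximize $\lambda$ among the spanning trees of $B$ directed toward $i$, and let $\mathcal T_B$ maximize it over all roots. For $e=(i,j)\in\partial B$ with $p_i>0$, the term $p_iw_{ij}$ is asymptotic to the power of $K$ with exponent
$$2^L+\lambda(\{e\})+\lambda(\mathcal T_i)-\lambda(\mathcal T_B)>0.$$
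If another edge $e'=(i',j')\in\partial B$ had the same exponent, then $\{e\}\cup\mathcal T_i=\{e'\}\cup\mathcal T_{i'}$. This is impossible because $e$ is not internal, which proves (a).

Equal exponents for $e\in\partial B$ and $e'=(i',j')\in\partial B'$ would give
$$\{e\}\cup\mathcal T_i\cup\mathcal T_{B'}=\{e'\}\cup\mathcal T_{i'}\cup\mathcal T_B.$$
But $e\ne e'$, and $e$ is internal to neither block. This proves (b).

If $q_B=0$, no edge of $G$ leaves the set of roots of the subgraph induced by $B$. This set then contains every root of $G$, which proves (c). ∎

**Proposition 12.** *Let $B$ be a block, and suppose that $\operatorname{diam}_Bx\le\eta\le\frac12$ along a solution on $[0,t]$. Then, for every $b\in B$,*
$$\Big|x_b(t)-x_b(0)-\int_0^t\sum_{(i,j)\in\partial B}p_iw_{ij}F(x_i,x_j)\,ds\Big|\le3\eta+2\eta\,q_Bt.$$

*Proof.* Define
$$y=\sum_{i\in B}p_ix_i,\qquad W=\sum_{i\in B}p_i|x_i-y|^2,\qquad Q=\sum_{(i,j)\in\mathcal E_B}p_iw_{ij}|x_i-x_j|^2.$$
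Note that $|x_i-y|\le\eta$ for $i\in B$. By (4) and (12),
$$\Big|\dot y-\sum_{(i,j)\in\partial B}p_iw_{ij}F(x_i,x_j)\Big|\le\frac Q2.\tag{13}$$

Next, $\dot W=2\sum_ip_i\langle x_i-y,\dot x_i\rangle$, and
$$2\langle x_i-y,x_j-x_i\rangle=|x_j-y|^2-|x_i-y|^2-|x_i-x_j|^2.$$
Using (4) and (12) again, we get
$$\dot W\le-Q+\eta Q+2\eta q_B\le-\frac Q2+2\eta q_B.$$
Thus $\frac12\int_0^tQ\le\eta^2+2\eta q_Bt$. Integrate (13), and replace $y$ by $x_b$ at both endpoints. ∎

Call a block $B$ *cohesive* if, for all sequences $K_k\to\infty$ and all corresponding solutions,
$$\operatorname{diam}_Bx^k(0)\to0\quad\Longrightarrow\quad\sup_{t\ge0}\operatorname{diam}_Bx^k(t)\to0.$$
Singletons are cohesive.

Let $\psi_s(u,v)$ be the solution at time $s$ of $z'=F(z,v)$ with $z(0)=u$. It is real analytic in $(u,v)$, and $\psi_s(v,v)=v$. Its distance to $v$ obeys $\theta'=-\sin\theta$. Hence this distance decreases strictly to zero when $0<\theta(u,v)<\pi$.

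**Proposition 13.** *Let $B$ and $B'$ be disjoint cohesive blocks. Suppose that $q_B\neq0$, that $q_{B'}/q_B\to0$, and that the dominant edge $(i,j)$ of $B$ ends in $B'$.*

- *(a) Let $C$ be a cohesive block with $q_C/q_B\to0$. If $x_b^k(0)\to v$ for all $b\in C$, then $x_b^k(s/q_B)\to v$ for all $b\in C$, uniformly for bounded $s$.*
- *(b) If $x_b^k(0)\to u$ for $b\in B$ and $x_b^k(0)\to v$ for $b\in B'$, then $x_b^k(s/q_B)\to\psi_s(u,v)$ for $b\in B$, uniformly for bounded $s$.*
- *(c) $B\cup B'$ is a cohesive block.*

*Proof.* (a) Apply Proposition 12 with $\eta_k=\sup_t\operatorname{diam}_Cx^k(t)\to0$. The displacement of $x_b^k$ is at most $3\eta_k+(1+2\eta_k)s\,q_C/q_B$, which tends to zero.

(b) Put $z_k(s)=x_i^k(s/q_B)$. Proposition 12, dominance of $(i,j)$, and part (a) for $B'$ give
$$z_k(s)=u+\int_0^sF(z_k(s'),v)\,ds'+o(1),$$
uniformly for bounded $s$. Since $F$ is Lipschitz, Grönwall's inequality gives $z_k(s)\to\psi_s(u,v)$. Cohesion gives the same limit for the other agents of $B$.

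(c) Every vertex of $B$ reaches $i$ within $B$, because $p_i>0$. It then reaches $j$ and a root of $B'$. So $B\cup B'$ is a block.

Suppose it is not cohesive. Then there are $r\in(0,2)$ and solutions with $\operatorname{diam}_{B\cup B'}x^k(0)\to0$ for which this diameter first equals $r$ at times $t_k^*$. The diameters of $B$ and $B'$ tend to zero uniformly in time.

Put $t_k'=\max\{0,t_k^*-1/q_B\}$. Along a subsequence, $q_B(t_k^*-t_k')\to s\in[0,1]$, and the positions of the two blocks at time $t_k'$ converge to points $u,v$ with $|u-v|\le r$. Parts (a) and (b), applied from time $t_k'$, give
$$|\psi_s(u,v)-v|=r.$$
If $s<1$, then $t_k'=0$ for large $k$, so $u=v$ and the left-hand side is zero. If $s=1$, the left-hand side is less than $r$, because $|u-v|\le r<2$. Both cases are contradictions. ∎

*Proof of Proposition 9.* We first construct partitions $\Pi_0,\dots,\Pi_{N-1}$ of $\mathcal N$ into cohesive blocks, starting from the singletons.

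For $1\le l\le N-1$, Proposition 11 gives a block $B_l\in\Pi_{l-1}$ with rate $q_l\to\infty$ such that all other blocks of $\Pi_{l-1}$ have rates $o(q_l)$. Let $j_l$ be the endpoint of its dominant edge. Merge $B_l$ with the block containing $j_l$ to obtain $\Pi_l$. The new block is cohesive by Proposition 13(c). This construction depends only on $G$.

Set $\psi_\infty(u,v)=v$ for all $u,v$. For $s\in[0,\infty]$, let $\Psi_l^s:M^N\to M^N$ replace $\xi_b$ by $\psi_s(\xi_b,\xi_{j_l})$ for $b\in B_l$, and leave the other components unchanged. These maps are real analytic and fix synchronized states.

Pass to a subsequence along which $q_lt_k\to s_l\in[0,\infty]$ for every $l$. Let $r\in\{0,\dots,N-1\}$ be the largest index with $s_1=\dots=s_r=\infty$. Define
$$\Psi=\Psi_{r+1}^{s_{r+1}}\circ\Psi_r^\infty\circ\dots\circ\Psi_1^\infty,$$
omitting the leftmost factor if $r=N-1$. Then (a) holds.

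Put $\xi^0=\xi$ and $\xi^l=\Psi_l^\infty(\xi^{l-1})$. By induction, $\xi^l$ is constant on each block of $\Pi_l$, and its components are among those of $\xi$. If $\liminf t_k>0$, then $r=N-1$, and $\Psi(\xi)=\xi^{N-1}$ is synchronized. This proves (c).

For (b), let $x^k(0)\to\xi\in\Omega$, so that every $\xi^l$ lies in $\Omega$. We claim that for each $l\le r$ there are times $t_k^l=o(t_k)$ with $x^k(t_k^l)\to\xi^l$. Take $t_k^0=0$. Given the claim for $l-1$, Proposition 13(a) and (b) give
$$x^k\big(t_k^{l-1}+s/q_l\big)\to\Psi_l^s(\xi^{l-1}),\qquad\text{uniformly for bounded }s.\tag{14}$$
Since $\xi^{l-1}\in\Omega$, the right-hand side tends to $\xi^l$ as $s\to\infty$. Also $q_lt_k\to\infty$. We can therefore choose $s^{(k)}\to\infty$ so slowly that $s^{(k)}=o(q_lt_k)$ and $x^k(t_k^{l-1}+s^{(k)}/q_l)\to\xi^l$. This proves the claim.

If $r<N-1$, then (14) also holds for $l=r+1$, and $q_{r+1}(t_k-t_k^r)\to s_{r+1}<\infty$. Hence $x^k(t_k)\to\Psi(\xi)$.

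If $r=N-1$, then $\mathcal N$ is a cohesive block with no outgoing edges. Proposition 12, applied from time $t_k^r$, gives $x^k(t_k)\to\xi^{N-1}=\Psi(\xi)$. ∎

## References

[1] P. O. Pereira, D. Boskos and D. V. Dimarogonas, "A common framework for attitude synchronization of unit vectors in networks with switching topology," arXiv:1509.08343. Journal version: "A common framework for complete and incomplete attitude synchronization in networks with switching topology," *IEEE Trans. Automatic Control*, 2020.

[2] J. Thunberg, W. Song, E. Montijano, Y. Hong and X. Hu, "Distributed attitude synchronization control of multi-agent systems with switching topologies," *Automatica*, vol. 50, pp. 832–840, 2014.

[3] J. Thunberg, J. Markdahl, F. Bernard and J. Gonçalves, "A lifting method for analyzing distributed synchronization on the unit sphere," arXiv:1805.02528, 2018.

[4] Z. Lin, B. Francis and M. Maggiore, "State agreement for continuous-time coupled nonlinear systems," *SIAM J. Control and Optimization*, vol. 46, pp. 288–307, 2007.

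[5] J. G. Wendel, "A problem in geometric probability," *Mathematica Scandinavica*, vol. 11, pp. 109–111, 1962.

[6] J. Markdahl, J. Thunberg and J. Gonçalves, "Almost global consensus on the $n$-sphere," arXiv:1609.04885, 2016.

[7] A. Sarlette and R. Sepulchre, "Synchronization on the circle," arXiv:0901.2408, 2009.

[8] R. Tron, B. Afsari and R. Vidal, "Intrinsic consensus on SO(3) with almost-global convergence," in *IEEE Conference on Decision and Control*, 2012, pp. 2052–2058.

[9] G. Sidorenko and J. Thunberg, "Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs," arXiv:2610.28341, 2026.

[10] A. Sarlette and R. Sepulchre, "Consensus optimization on manifolds," *SIAM J. Control and Optimization*, vol. 48, pp. 56–76, 2009.

[11] A. Sarlette, R. Sepulchre and N. E. Leonard, "Autonomous rigid body attitude synchronization," *Automatica*, vol. 45, pp. 572–577, 2009.

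[12] A. Sarlette, S. E. Tuna, V. Blondel and R. Sepulchre, "Global synchronization on the circle," in *17th IFAC World Congress*, 2008, pp. 9045–9050.

[13] A. Rantzer, "A dual to Lyapunov's stability theorem," *Systems & Control Letters*, vol. 42, pp. 161–168, 2001.

[14] Ö. Karabacak, A. Kıvılcım and R. Wisniewski, "Almost global stability of nonlinear switched systems with time-dependent switching," *IEEE Trans. Automatic Control*, vol. 65, pp. 2969–2978, 2020.

[15] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[16] J. Markdahl, "Synchronization on Riemannian manifolds: Multiply connected implies multistable," *IEEE Trans. Automatic Control*, vol. 66, 2021.
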